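# When a Few Units Replace a Reference Cohort: Minimax Regret for Learning Randomization Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence among treatment assignments governs the precision of an experiment, and an experimenter who enrolls many cohorts can try to learn which dependence works best. Consider $T$ cohorts of $n$ units and $K$ design-selection policies, and put $L=\log K$. The best previous method assigns some whole cohorts independently and guarantees worst-case regret of order $\sqrt{TL}+T^{2/3}(L/n)^{1/3}$. We prove that the minimax regret is

$$
\min\Big\{\frac Tn,\ \ \sqrt{\frac{TL}{n}}+\frac{(T\log n)^{2/3}L^{1/3}}{n},\ \ \sqrt{TL}\Big\}
$$

up to universal constants, for all $n\ge2$, $T\ge1$ and $K\ge2$. Two new scores attain this rate using only sampler access to the designs. The first compares designs from deployment data alone. The second independently assigns $O(\log^2 n)$ units per cohort on average. The lower bound covers every adaptive assignment rule and matches the logarithmic factor. We also find the minimax regret of learners that explore through whole reference cohorts, which can be larger by a factor of order $n^{1/3}/\log^{2/3}n$.

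## 1 Introduction

Two designs that give each unit the same chance of treatment can have very different variances. Suppose a school district tests a tutoring program on one intake of pupils after another. It can flip independent coins, match pupils on a test score, rerandomize (Morgan & Rubin, 2012), or run a balancing walk (Harshaw et al., 2024). The best choice depends on outcomes that have not yet been measured. The district would like its pooled estimate to be nearly as precise as under the best selection policy in hindsight.

Anonymous (2027) formulated this problem and showed that risk differences can be estimated without bias from an independently assigned *reference cohort*, although the risks themselves cannot. Their learner, PA-CRL, makes cohort $t$ a reference cohort with probability $\epsilon_t$. For equal cohorts and unit weights, their main learning result (Theorem 5.1 there) bounds the regret by

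$$
\mathbb E\sum_t\frac{\epsilon_t}{n}+\frac{L}{\eta}+\frac\eta2V_T,\qquad V_T\le4\,\mathbb E\sum_t\frac1{\epsilon_t}, \tag{1}
$$

where $\eta$ is a learning rate and $V_T$ measures prediction residuals. Worst-case tuning gives order $\sqrt{TL}+T^{2/3}(L/n)^{1/3}$. No regret lower bound was given.

The exponent $2/3$ arises because every informative cohort forgoes the precision of a good design. Data from other cohorts are hard to use: the same paper shows that uncorrected feedback from a correlated design can rank two designs backwards. We ask how much precision must really be spent on learning.

The answer has three ingredients. First, two candidates differ on a pair of units only if they give different probabilities to the event that the pair shares an arm. A mixture of the candidates therefore explores the pairs on which they disagree, which yields square-root regret without reference cohorts. Second, a large imbalance is visible in a small random subset of units, while a small imbalance matters little and can be measured rarely. Reference subsets of random size exploit both facts. Third, unknown treatment effects can conceal an imbalance unless many units are reassigned. Outcomes with imbalances at many scales then force every learner to pay the full cost of these subsets.

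We make three contributions.

1. **Cheaper comparisons.** We construct a score that needs no reference data and a score that needs few reference units (Theorems 3.1 and 4.1).
2. **The minimax rate.** We determine the optimal regret in all three parameters (Theorem 5.3). Its order never exceeds the worst-case form of (1), and for fixed $n$ and $K$ it is smaller by a factor of order $T^{1/6}$.
3. **Sharp benchmarks.** We find the optimal regret with whole reference cohorts, with both potential outcomes revealed, and for a class of libraries containing all matched-pair designs (Theorem 5.4).

Section 2 defines the problem. Sections 3 to 6 proceed from scores to regret and then to the pooled estimate. Section 7 discusses scope. Related work and all proofs are in the appendix.

## 2 The finite-population learning problem

We use the model of Anonymous (2027). Cohort $t$ has fixed treated and control outcomes $a_t,b_t\in[-1,1]^n$, with no interference. Put $\mu_t=a_t+b_t$, $\delta_t=a_t-b_t$ and $\tau_t=\mathbf 1^\top\delta_t/n$. An assignment $Z_t\in\{\pm1\}^n$ produces the data and estimate

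$$
Y_t=\tfrac12(\mu_t+Z_t\odot\delta_t),\qquad \widehat\tau_t=\frac2nZ_t^\top Y_t=\tau_t+\frac{\mu_t^\top Z_t}{n}. \tag{2}
$$

Here $\odot$ is the entrywise product of vectors or matrices. An assignment law is *centered* if its mean is zero.

A class $\mathcal E$ of at most $K$ policies is fixed in advance. Given the context of cohort $t$, policy $e$ proposes a centered law $D_{te}$ with covariance $\Sigma_{te}$ and normalized risk

$$
r_{te}=\frac{\mu_t^\top\Sigma_{te}\mu_t}{4n^2}\in[0,1].
$$

The label $0$ denotes independent fair assignment, for which $r_{t0}\le1/n$. An *instance* fixes all outcomes and proposed laws before the experiment.

A *learner* knows $(n,T,K)$ and sees the current proposals. It draws $Z_t$ from any law that is centered conditionally on the past, and then observes $Y_t$. Define

$$
\bar r_t=\frac{\mathbb E(\mu_t^\top Z_t)^2}{4n^2},\qquad
\mathrm{Reg}=\sum_{t=1}^T\bar r_t-\min_{e\in\mathcal E}\sum_{t=1}^Tr_{te},\qquad
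\mathfrak R(n,T,K)=\inf_{\text{learners}}\ \sup_{\text{instances}}\mathrm{Reg}.
$$

A *whole-cohort learner* chooses a label in $\mathcal E\cup\{0\}$, by any adaptive randomized rule, and draws a fresh assignment from the corresponding law. PA-CRL is a whole-cohort learner for every predictor and every tuning.

Throughout, $L=\log K$ and $\log$ is the natural logarithm. The symbols $\asymp$, $\gtrsim$ and $C$ involve only universal constants. We drop $t$ when discussing one cohort.

## 3 Step 1: When deployment data suffice

Let $q$ be a distribution on $\mathcal E$ with positive entries. Draw $Z$ from the mixture $\sum_eq_eD_e$, whose covariance is $R=\sum_eq_e\Sigma_e$. Set

$$
V=Z\odot Y,\qquad \rho_{eij}=\frac{1+Z_iZ_j\Sigma_{e,ij}}{1+Z_iZ_jR_{ij}}.
$$

The denominator is positive almost surely. Let $\Lambda$ satisfy $\Sigma_e\preceq\Lambda I$ for all $e$, and define the *pair score*

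$$
s_e=\frac1{n^2}\Big[Y^\top\Sigma_eY+V^\top\{(\Lambda I-\Sigma_e)\odot R\}V+\sum_{i,j}R_{ij}^2\,\rho_{eij}\,(1+V_iV_j)\Big]. \tag{3}
$$

**Theorem 3.1 (Reference-free comparison).** *The scores are nonnegative, the offset $\mathbb Es_e-r_e$ does not depend on $e$, and*

$$
\sum_eq_e\,\mathbb Es_e^2\le\frac{24\Lambda^2}{n^2}.
$$

The bound requires no lower bound on the weights $q_e$ or on any joint assignment probability. One can always take $\Lambda=n$. Matched pairs allow $\Lambda=2$, and symmetric rerandomization of independent signs with acceptance probability $p$ allows $\Lambda=1/p$.

For unrestricted libraries, this bound does not improve with $n$. Step 2 obtains a more precise score at a small cost in risk.

## 4 Step 2: Comparing designs from a few reference units

Assume $n\ge200$ and fix an intensity $\epsilon\in(0,1]$. Put

$$
\lambda=32\log n,\qquad J=\lfloor\log_2(n/\lambda)\rfloor\ge0,\qquad \gamma_j=2^{-j},\qquad x_j=\frac{\lambda}{n\gamma_j},\qquad p_j=\frac{\epsilon x_j}{2}.
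$$

Then $x_J\le1<x_{J+1}$ and $\sum_{j=0}^Jp_j\le1$. Draw the following independently:

- a base assignment $Z^\circ$ from any centered law, whose risk we call $r^\circ$;
- a level $\ell$, equal to $j\in\{0,\dots,J\}$ with probability $p_j$ and to $\infty$ otherwise, where $\gamma_\infty=0$;
- a uniform variable $U_i\in(0,1)$ and a fair sign $\xi_i$ for each unit.

Unit $i$ is a *reference unit* if $U_i\le\gamma_\ell$. Reference units receive $Z_i=\xi_i$, and all other units receive $Z_i=Z_i^\circ$.

To score policy $e$, simulate an independent assignment $G\sim D_e$, called a ghost by Anonymous (2027). Write $y_i(1)=a_i$ and $y_i(-1)=b_i$, and define

$$
\widehat m_j=\frac1{n\gamma_j}\sum_i\mathbb 1\{U_i\le\gamma_j\}\,G_i\,y_i(\xi_i),
$$

$$
f_0=\widehat m_0^2,\qquad f_j=\big(\min\{\widehat m_j^2,1\}-x_j\big)_+\quad(1\le j\le J+1).
$$

The *multilevel score* is

$$
\widetilde s_e=\frac{f_\ell-f_{\ell+1}}{p_\ell}\quad\text{if }\ell\le J,\qquad \widetilde s_e=0\quad\text{if }\ell=\infty. \tag{4}
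$$

It is observable because $f_\ell$ and $f_{\ell+1}$ involve only reference units.

**Theorem 4.1 (Multilevel comparison).** *The assignment $Z$ is centered and has at most $24\epsilon\log^2n$ reference units in expectation. Its risk is at most $r^\circ+48\epsilon n^{-2}\log^2n$. For every $e$,*

$$
\mathbb E\widetilde s_e=r_e+\frac{\|\delta\|_2^2}{4n^2},\qquad \mathbb E\widetilde s_e^{\,2}\le\frac{108\,r_e+12/n}{\epsilon}. \tag{5}
$$

Using a whole reference cohort with probability $\epsilon$ gives a second-moment bound of the same order, at a cost of up to $\epsilon/n$. Theorem 4.1 lowers that cost by a factor of order $n/\log^2n$.

## 5 Step 3: Learning at the minimax rate

Both learners start from weights $w_{1e}=1$ and use $q_{te}\propto w_{te}$.

> **Algorithm 1 (Pair learner).** Draw $Z_t$ from $\sum_{e\in\mathcal E}q_{te}D_{te}$ and compute (3). Update $w_{t+1,e}=w_{te}\exp(-\eta\omega_ts_{te})$, where $\omega_t\ge0$ is a fixed cohort weight.

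> **Algorithm 2 (Multilevel learner).** Keep weights on $\mathcal E\cup\{0\}$. Draw $Z_t^\circ$ from $\sum_eq_{te}D_{te}$, add reference units as in Step 2, and compute (4). Update $w_{t+1,e}=w_{te}\,(1-\eta\widetilde s_{te}+\eta^2\widetilde s_{te}^{\,2}/2)$.

The first guarantee allows unequal cohort sizes $n_t$ and arbitrary fixed weights, as does Theorem 5.1 of Anonymous (2027).

**Theorem 5.1 (Square-root regret without reference data).** *Suppose $\Sigma_{te}\preceq\Lambda_tI$ for all $t$ and $e$, and put $B=\sum_t\omega_t^2\Lambda_t^2/n_t^2$. Algorithm 1 satisfies*

$$
\sum_t\omega_t\bar r_t-\min_{e\in\mathcal E}\sum_t\omega_tr_{te}\le\frac L\eta+12\eta B. \tag{6}
$$

*Optimizing $\eta$ gives at most $7\sqrt{BL}$. The same bound with $\Lambda_t=n_t$ is attainable from one draw per sampler per cohort, without knowing any covariance. In particular, $\mathrm{Reg}\le7\sqrt{TL}$ is attainable for every library.*

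**Theorem 5.2 (Regret with reference units).** *Let $n\ge200$ and $nL/T\le\epsilon\le1$. Algorithm 2 with $\eta=\frac1{108}\sqrt{\epsilon nL/T}$ satisfies*

$$
\mathrm{Reg}\le435\sqrt{\frac{TL}{\epsilon n}}+\frac{48\,\epsilon\,T\log^2n}{n^2}. \tag{7}
$$

Our main result says that the best of these two learners and independent assignment is always optimal up to a constant.

**Theorem 5.3 (Minimax regret).** *For all $n\ge2$, $T\ge1$ and $K\ge2$,*

$$
\mathfrak R(n,T,K)\asymp L\,\Psi_n(T/L),\qquad
\Psi_n(S)=\min\Big\{\frac Sn,\ \sqrt{\frac Sn}+\frac{(S\log n)^{2/3}}n,\ \sqrt S\Big\}. \tag{8}
$$

*The upper bound needs only sampler access. The lower bound uses two samplers, known in advance, and holds even for learners whose assignments are not centered.*

For large $n$ there are four regimes.

| Range of $T/L$ | Minimax regret | Optimal learner |
|---|---|---|
| below $n$ | $T/n$ | independent assignment |
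| $n$ to $n^3/\log^4n$ | $\sqrt{TL/n}$ | Algorithm 2, $\epsilon=1$ |
| $n^3/\log^4n$ to $n^6/\log^4n$ | $(T\log n)^{2/3}L^{1/3}/n$ | Algorithm 2, $\epsilon<1$ |
| above $n^6/\log^4n$ | $\sqrt{TL}$ | Algorithm 1 |

Three variations of the problem show where the difficulty comes from.

**Theorem 5.4 (Sharp benchmarks).** *Let $n\ge2$, $T\ge1$ and $K\ge2$.*

*(a) Among whole-cohort learners, the minimax regret is $\asymp\min\{T/n,\ (T/n)^{2/3}L^{1/3},\ \sqrt{TL}\}$.*

*(b) If both potential outcomes of every unit are revealed after each cohort, it is $\asymp\min\{T/n,\ \sqrt{TL/n}\}$.*

*(c) If $n\ge4$ and all proposals satisfy $\Sigma_{te}\preceq2I$, it is $\asymp\min\{T,\sqrt{TL}\}/n$.*

When $T/L\asymp n^3$, part (a) gives $Ln^{4/3}$, whereas (8) gives $Ln\log^{2/3}n$. Hence no predictor or tuning makes PA-CRL minimax optimal. By part (b), missing potential outcomes cost only a constant factor until $T/L$ reaches order $n^3/\log^4n$. At long horizons they cost a factor of order $\sqrt n$.

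## 6 Step 4: From regret to the pooled estimate

Allow fixed cohort sizes $n_t\le n$. Put $N_T=\sum_tn_t$, $\widehat\tau=\sum_tn_t\widehat\tau_t/N_T$ and $\tau=\sum_tn_t\tau_t/N_T$. Let $\mathrm{MSE}^*$ be the mean squared error of $\widehat\tau$ under the best fixed policy.

**Corollary 6.1 (Optimal excess MSE).** *There is a learner with only sampler access for which $\mathbb E\widehat\tau=\tau$ and*

$$
\mathbb E(\widehat\tau-\tau)^2-\mathrm{MSE}^*\le C\,\frac{n^2}{N_T^2}\,L\,\Psi_n(T/L).
$$

*When $n_t\equiv n$, no learner improves this worst-case bound by more than a constant factor.*

The confidence sequence and central limit theorem of Anonymous (2027, Theorems 6.2 and 6.3) use the assignment rule only through conditional centering. Under their remaining hypotheses, they apply to our learners as well.

## 7 Discussion

For this problem, $T^{2/3}$ growth is an intermediate regime. At short horizons independent assignment is already rate optimal. At moderate horizons the experimenter should reassign small random subsets, and at long horizons deployment data suffice. For matched-pair libraries, deployment data give the optimal rate as soon as $T\ge L$.

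These are worst-case statements about expected regret, for the estimator in (2) and a known horizon. We have not optimized constants or run experiments. On a particular instance with accurate predictions and little reference noise, (1) can be smaller than our bounds. Combining our scores with predictions remains open, as does the exact rate under a spectral bound strictly between constant order and order $n$.

## References

Anonymous. When comparison is easier than evaluation: Learning better randomization designs. Submitted to ICLR, 2027.

P. M. Aronow and C. Samii. Conservative variance estimation for sampling designs with zero pairwise inclusion probabilities. *Survey Methodology*, 2013.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.

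T. T. Cai and M. Low. Nonquadratic estimators of a quadratic functional. *Ann. Statist.*, 2005.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

F. Chen, S. Ge, J. Qian, and C. Harshaw. Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905, 2025.

J. Dai, P. Gradu, and C. Harshaw. CLIP-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*, 2023.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *JASA*, 2024.

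P. Hull. Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812, 2026.

K. Husar and A. Volfovsky. DARTS: Targeting prognostic covariates in budget-constrained sequential experiments. arXiv:2605.06608, 2026.

S. Kale, L. Reyzin, and R. Schapire. Non-stochastic bandit slate problems. *NeurIPS*, 2010.

A. Kapelner and A. Krieger. A matching procedure for sequential experiments that iteratively learns which covariates improve power. *Biometrics*, 2023.

T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

N. Merlis, K. Jang, and N. Cesa-Bianchi. Online linear regression with paid stochastic features. arXiv:2511.08073, 2025.

K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. *Ann. Statist.*, 2012.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

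T. Sudijono, E. Dobriban, and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.

## A Relation to earlier work

**Learning a design.** The closest work is Anonymous (2027), from which we take the model, ghost draws, and the use of scores with a common offset. Its Proposition C.1 gives an unbiased pair-weighted estimator, in the tradition of design-based variance estimation (Aronow & Samii, 2013). The second-moment bound there requires a fixed share of independent assignment. Theorem 3.1 removes that requirement and adds the spectral scaling.

Kapelner & Krieger (2023) learn a matching metric. Husar & Volfovsky (2026) learn which covariates to measure, with regret stated for a proxy reward. Adaptive Neyman allocation learns marginal treatment probabilities (Dai et al., 2023; Chen et al., 2025). Hull (2026) and Sudijono et al. (2026) study the minimax risk of a single experiment.

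**Learning from partial feedback.** Our bound on the pair weights is the importance-weighting calculation behind Exp4 and its slate version (Auer et al., 2002; Kale et al., 2010). Partial monitoring theory links square-root regret to local observability (Bartók et al., 2014; Lattimore & Szepesvári, 2020), but its classification does not give the dependence on $n$ in (8). Lemma D.1 follows the standard trade-off between the price of information and testing error (Cesa-Bianchi et al., 2006). The outcome distributions to which we apply it are new. Merlis et al. (2025) study paying for precision in a different setting, online regression.

**Estimation tools.** Score (4) uses randomized multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015) and thresholded squares (Cai & Low, 2005). The update in Algorithm 2 combines the polynomial of Catoni (2012) with the second-order analysis of Cesa-Bianchi et al. (2007).

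## B Proofs for the two scores

### Proof of Theorem 3.1

*Mean.* Centering gives $\mathbb P_{D_e}(Z_i=z,Z_j=z')=(1+zz'\Sigma_{e,ij})/4$, including when $i=j$. The same formula with $R$ holds for the mixture. Since $q_e>0$, the law $D_e$ is absolutely continuous with respect to the mixture, and $\rho_{eij}$ is the likelihood ratio of $(Z_i,Z_j)$. As $V_i=(Z_i\mu_i+\delta_i)/2$,

$$
\mathbb E\rho_{eij}=1,\qquad \mathbb E[\rho_{eij}V_iV_j]=\tfrac14(\Sigma_{e,ij}\mu_i\mu_j+\delta_i\delta_j). \tag{9}
$$

Writing $x=Z_iZ_j$, we have $xV_iV_j=Y_iY_j$ and

$$
\rho_{eij}(1-R_{ij}^2)=(1+x\Sigma_{e,ij})(1-xR_{ij})=(1-xR_{ij})+x\Sigma_{e,ij}-\Sigma_{e,ij}R_{ij}.
$$

Multiply by $V_iV_j$, add $R_{ij}^2\rho_{eij}(1+V_iV_j)$, and sum over $i,j$. Comparing with (3) gives

$$
n^2s_e=\sum_{i,j}\rho_{eij}(V_iV_j+R_{ij}^2)+\Lambda\|V\|_2^2-\sum_{i,j}(1-Z_iZ_jR_{ij})V_iV_j.
$$

The last two terms do not involve $e$. By (9), the first has mean $n^2r_e+(\mathbf 1^\top\delta)^2/4+\|R\|_F^2$. This proves the common offset.

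*Sign.* Both $\Sigma_e$ and $\Lambda I-\Sigma_e$ are positive semidefinite, and $R$ is positive semidefinite with unit diagonal. The Schur product theorem gives $0\preceq(\Lambda I-\Sigma_e)\odot R\preceq\Lambda I$. Hence the two quadratic forms in (3) sum to a number in $[0,2\Lambda n]$. The remaining sum, which we call $\Gamma_e$, is nonnegative because $|V_i|\le1$.

*Second moment.* Fix $i,j$. For $x=\pm1$, put $\pi_e(x)=(1+x\Sigma_{e,ij})/2\in[0,1]$ and $\pi(x)=\sum_eq_e\pi_e(x)$. Then

$$
\sum_eq_e\mathbb E\rho_{eij}^2=\sum_{x:\,\pi(x)>0}\frac{\sum_eq_e\pi_e(x)^2}{\pi(x)}\le2.
$$

Cauchy–Schwarz gives $\Gamma_e^2\le4\|R\|_F^2\sum_{i,j}R_{ij}^2\rho_{eij}^2$. Also $\|R\|_F^2\le\Lambda\operatorname{tr}R=\Lambda n$. Therefore $\sum_eq_e\mathbb E\Gamma_e^2\le8\Lambda^2n^2$, and

$$
n^4\sum_eq_e\mathbb Es_e^2\le2(2\Lambda n)^2+16\Lambda^2n^2=24\Lambda^2n^2.\qquad\square
$$

### Proof of Theorem 4.1

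*Cost.* Each $Z_i$ is an independently chosen one of two centered signs, so $Z$ is centered. Since $\lambda\ge4$, we have $J+2\le\log_2n$. The expected number of reference units is therefore

$$
n\,\mathbb E\gamma_\ell=(J+1)\epsilon\lambda/2\le24\epsilon\log^2n.
$$

If $Z^\circ$ has covariance $\Sigma^\circ$, then the covariance of $Z$ given $\ell$ is $(1-\gamma_\ell)^2\Sigma^\circ+\{1-(1-\gamma_\ell)^2\}I$. Its risk is at most $r^\circ+2\gamma_\ell/n$. Averaging over $\ell$ proves the risk bound.

*Mean.* Condition on $G$ for the rest of the proof. Put $m=G^\top\mu/(2n)\in[-1,1]$, so that $m^2$ averages over $G$ to $r_e$. The level is independent of $(f_j)_j$, and $f_{J+1}=0$, so the mean of (4) telescopes to $\mathbb Ef_0$. Moreover,

$$
\widehat m_0-m=\frac1{2n}\sum_iG_i\delta_i\xi_i. \tag{10}
$$

Thus $\mathbb Ef_0=m^2+\|\delta\|_2^2/(4n^2)$, which gives the mean in (5).

*Error at one level.* Put $k_j=n\gamma_j=\lambda/x_j$ and $v_j=\widehat m_j-m$. We claim that, for $0\le j\le J+1$,

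$$
\mathbb E(f_j-m^2)^2\le2\min\{m^2,x_j\}^2+\frac{18m^2}{k_j}+\frac6{n^2}. \tag{11}
$$

For $j=J+1$, this follows from $f_j=0$ and $x_j>1$. For $j=0$, (10) gives $\mathbb Ev_0^2\le1/n$ and $\mathbb Ev_0^4\le3/n^2$. Hence $\mathbb E(2mv_0+v_0^2)^2\le8m^2/n+6/n^2$.

Now let $1\le j\le J$. The variable $k_jv_j$ is a sum of independent centered terms, each bounded in absolute value by $2$, with total variance at most $k_j$. Thus $\mathbb Ev_j^2\le1/k_j$. Since $x_j\le1$, Bernstein's inequality gives

$$
\mathbb P\big(|v_j|>\sqrt{x_j}/2\big)\le2\exp\Big(-\frac{k_j^2x_j/4}{2k_j+2k_j/3}\Big)=2e^{-3\lambda/32}=2n^{-3}.
$$

The function $\psi(w)=(\min\{w,1\}-x_j)_+$ is $1$-Lipschitz and takes values in $[0,1]$. Suppose $|v_j|\le\sqrt{x_j}/2$. If $|m|\le\sqrt{x_j}/2$, then $\psi(\widehat m_j^2)=\psi(m^2)=0$. Otherwise $|v_j|\le|m|$, and $|\psi(\widehat m_j^2)-\psi(m^2)|\le3|m||v_j|$. It follows that

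$$
\mathbb E\{f_j-\psi(m^2)\}^2\le9m^2/k_j+2n^{-3}.
$$

Because $m^2-\psi(m^2)=\min\{m^2,x_j\}$, this proves (11).

*Summing over levels.* The sequence $x_j$ doubles, so

$$
\sum_j\frac{\min\{m^2,x_j\}^2}{x_j}=\sum_{x_j\le m^2}x_j+\sum_{x_j>m^2}\frac{m^4}{x_j}\le4m^2,\qquad \sum_j\frac1{x_j}\le\frac{2n}{\lambda}.
$$

Also $18(J+2)\le\lambda$ and $12\le\lambda$. By (11),

$$
\sum_{j=0}^{J+1}\frac{\mathbb E(f_j-m^2)^2}{x_j}\le8m^2+\frac{18(J+2)m^2}{\lambda}+\frac{12}{n\lambda}\le9m^2+\frac1n.
$$

Finally, $(f_j-f_{j+1})^2\le2(f_j-m^2)^2+2(f_{j+1}-m^2)^2$ and $1/x_j=2/x_{j+1}$. Therefore

$$
\mathbb E\widetilde s_e^{\,2}=\frac2\epsilon\sum_{j=0}^J\frac{\mathbb E(f_j-f_{j+1})^2}{x_j}\le\frac{12}{\epsilon}\Big(9m^2+\frac1n\Big).
$$

Averaging over $G$ completes the proof. $\square$

## C Proofs for learning

**Lemma C.1 (Standard potential bounds).** *Start with unit weights on $K'$ labels. Let $y_t$ be real score vectors and $q_t$ the normalized weights, and fix a label $e$.*

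*(i) If all scores are nonnegative and each weight $w_{tg}$ is multiplied by $\exp(-\eta y_{tg})$, then*

$$
\sum_t(\langle q_t,y_t\rangle-y_{te})\le\frac{\log K'}\eta+\frac\eta2\sum_{t,g}q_{tg}y_{tg}^2.
$$

*(ii) For arbitrary real scores and multipliers $1-\eta y_{tg}+\eta^2y_{tg}^2/2$, the same inequality holds with $\frac\eta2\sum_ty_{te}^2$ added on the right.*

*Proof.* All multipliers are positive. Let $W_t$ be the total weight. We have $\log(1+x)\le x$, and $\exp(-x)\le1-x+x^2/2$ for $x\ge0$. In both cases this gives

$$
\log w_{T+1,e}-\log K'\le\log\frac{W_{T+1}}{W_1}\le-\eta\sum_t\langle q_t,y_t\rangle+\frac{\eta^2}2\sum_{t,g}q_{tg}y_{tg}^2.
$$

In (i), $\log w_{T+1,e}=-\eta\sum_ty_{te}$. In (ii), the identity $(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4$ implies $\log(1-x+x^2/2)\ge-x-x^2/2$. Substitute and rearrange. $\square$

### Proof of Theorem 5.1

Apply Lemma C.1(i) to $y_{te}=\omega_ts_{te}$ and the best policy, which is deterministic. Take expectations and use Theorem 3.1 conditionally on the past. The common offsets cancel, and the second-moment term is at most $12\eta B$. This proves (6), whose infimum over $\eta$ is $2\sqrt{12BL}\le7\sqrt{BL}$.

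With only sampler access, draw a fresh $G_{te}\sim D_{te}$. Policies that propose the same sampler may share a draw. Run Algorithm 1 on the uniform laws on $\{G_{te},-G_{te}\}$. These laws are centered, with known covariances $G_{te}G_{te}^\top\preceq n_tI$. Conditionally on all the draws they form a fixed instance, so (6) holds against each fixed $e$. The conditional risk $(\mu_t^\top G_{te})^2/(4n_t^2)$ has mean $r_{te}$, and averaging proves the claim. $\square$

### Proof of Theorem 5.2

Put $Q=\mathbb E\sum_t\langle q_t,r_t\rangle$ and $Q^*=\min_{e\in\mathcal E\cup\{0\}}\sum_tr_{te}$. The label $0$ ensures $Q^*\le T/n$. Lemma C.1(ii), (5), and $\log(K+1)\le2L$ give

$$
Q-Q^*\le\frac{2L}\eta+\frac{\eta}{2\epsilon}\Big(108Q+108Q^*+\frac{24T}n\Big)\le\frac{2L}\eta+\frac{54\eta}\epsilon(Q-Q^*)+\frac{120\eta T}{\epsilon n}.
$$

The condition $\epsilon\ge nL/T$ implies $54\eta/\epsilon\le1/2$. Hence

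$$
Q-Q^*\le\frac{4L}\eta+\frac{240\eta T}{\epsilon n}\le435\sqrt{\frac{TL}{\epsilon n}}. \tag{12}
$$

By Theorem 4.1, $\sum_t\bar r_t\le Q+48\epsilon Tn^{-2}\log^2n$, which proves (7). $\square$

Inequality (12) used only the common offset and the second-moment bound in (5). We reuse it below for other scores.

### Upper bounds in Theorems 5.3 and 5.4

Put $S=T/L$. Independent assignment has regret at most $T/n$, and Theorem 5.1 gives $7\sqrt{TL}$. These bounds also cover the middle term of $\Psi_n$ when $S<n$ or $n<200$, because that term is then at least $S/n$ or $\sqrt{S/200}$, respectively.

Otherwise, take $\epsilon=\min\{1,\ n(S\log^4n)^{-1/3}\}$. Since $S\ge n\ge\log^2n$, we have $\epsilon\ge n/S$. Moreover,

$$
\sqrt{\frac S{\epsilon n}}=\max\Big\{\sqrt{\frac Sn},\ \frac{(S\log n)^{2/3}}n\Big\},\qquad \frac{\epsilon S\log^2n}{n^2}\le\frac{(S\log n)^{2/3}}n.
$$

Theorem 5.2 now gives the upper bound in (8).

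For Theorem 5.4(a), independent assignment and Algorithm 1 are whole-cohort learners. The middle term matters only if $S\ge n$. In that case, modify Algorithm 2 as follows. With probability $\epsilon$, assign the whole cohort independently and use the score $f_0/\epsilon$. Otherwise deploy the base assignment and use the score zero. This score has a common offset, and its second moment is at most $(r_e+1/n)/\epsilon$ because $0\le f_0\le1$. By (12), the regret is at most $435\sqrt{TL/(\epsilon n)}+\epsilon T/n$. Take $\epsilon=(n/S)^{1/3}\ge n/S$.

For (b), use independent assignment if $S<n$. Otherwise apply (12) to the exact risks, with $\epsilon=1$ and no reference units. For (c), use the better of independent assignment and Theorem 5.1 with $\Lambda_t=2$. $\square$

## D Proofs for the lower bounds

We first reduce regret to a trade-off between risk and information. We then construct outcomes for which both can be computed.

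### D.1 A testing reduction

**Lemma D.1.** *Fix two centered samplers $D_+,D_-$ and functions $u\ge0$ and $y\in[-1,1]$ on $\{\pm1\}^n$. Fix $c_0>0$, $\phi>0$ and $\chi\ge0$, with $\phi$ and $\chi n$ bounded by a universal constant. Suppose that for each $\beta\in(0,1/2]$ there are laws $\Pi_+,\Pi_-$ for one cohort's potential outcomes such that, for all $z$ and $\theta=\pm1$,*

$$
\mathbb E_{\Pi_\theta}\Big[\frac{(\mu^\top z)^2}{4n^2}-r(D_\theta)\Big]\ge c_0\Big[\frac{u(z)}{n^2}+\frac\beta n\Big(\frac12+\theta y(z)\Big)\Big], \tag{13}
$$

$$
\kappa(z)\le\beta^2\{\phi+\chi u(z)\}. \tag{14}
$$

*Here $r(D_\theta)$ is the risk of $D_\theta$, and $\kappa(z)$ is the KL divergence of the feedback law under $\Pi_+$ from that under $\Pi_-$, at assignment $z$. Then every learner, centered or not, has an instance with*

$$
\mathrm{Reg}\gtrsim c_0L\,\Phi(T/L),\qquad \Phi(S)=\frac1n\min\Big\{S,\ \sqrt{S/\phi},\ S^{2/3}(\chi n)^{-1/3}\Big\},
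$$

*where the last term is omitted if $\chi=0$. For whole-cohort learners, it suffices that (14) hold after averaging $z$ under each of $D_+$, $D_-$ and $D_0$.*

*Proof.* First consider $m$ cohorts drawn independently from $\Pi_\theta$. Take

$$
\beta=\tfrac14\min\{1,\ (\phi m)^{-1/2},\ (\chi nm)^{-1/3}\},
$$

so that $\beta m/n=\Phi(m)/4$. Let $\mathcal R_\theta$ be the expected regret against $D_\theta$, and put $U=\mathbb E_+\sum_tu(Z_t)$. Let $\mathrm{KL}$ and $\mathrm{TV}$ denote the divergence and total variation distance between the two laws of the transcript.

Given $\theta$, the assignment $Z_t$ is independent of the current cohort's outcomes. Hence (13) and the chain rule give

$$
\mathcal R_++\mathcal R_-\ge c_0\Big[\frac U{n^2}+\frac{\beta m}n(1-2\,\mathrm{TV})\Big],\qquad \mathrm{KL}=\mathbb E_+\sum_t\kappa(Z_t)\le\frac1{16}+\beta^2\chi U.
$$

For a whole-cohort learner, the last inequality needs only the averaged form of (14).

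If $\beta^2\chi U\le1/16$, Pinsker's inequality gives $\mathrm{TV}\le1/4$. Otherwise $\beta^3\chi nm\le1/64$ gives $U\ge4\beta nm$, and we use $\mathrm{TV}\le1$. In either case,

$$
\mathcal R_++\mathcal R_-\ge c_0\beta m/(2n)=c_0\Phi(m)/8. \tag{15}
$$

Now take $d=\min\{T,\lfloor\log_2K\rfloor\}$ consecutive segments of $m=\lfloor T/d\rfloor$ cohorts, each with its own context. Leftover cohorts have zero outcomes. Let $\mathcal E$ consist of all $2^d\le K$ maps from contexts to $\{D_+,D_-\}$. Draw an independent fair sign $\theta$ for each segment, and then draw all outcomes before the experiment.

Data from earlier segments are independent of the current segment's sign, so (15) applies within each segment. The average regret against the policy that matches every sign is at least $c_0d\,\Phi(m)/16$. Some fixed instance therefore has at least this regret against its best policy.

If $d=\lfloor\log_2K\rfloor$, then $d\ge L/2$ and $m\ge T/(3L)$, so $d\,\Phi(m)\ge L\,\Phi(T/L)/6$. If $d=T$, then $d\,\Phi(1)\gtrsim T/n\ge L\,\Phi(T/L)$. $\square$

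### D.2 Outcomes that conceal imbalance

Put $N=\lfloor n/2\rfloor\ge n/3$ and form two blocks of $N$ units. A leftover unit has zero outcomes. Let $v_\theta$ equal $-\theta$ on block 2 and $1$ elsewhere, and let $D_\theta$ be uniform on $\{\pm v_\theta\}$.

Let $H\in[0,1]$ be a random magnitude, whose law is chosen later, with

$$
\mathbb EH^2=\frac1{8N},\qquad \mathbb P(H=0)\ge\frac12. \tag{16}
$$

To generate a cohort from $\Pi_\theta$, draw the following independently:

- the magnitude $H$, a fair sign $\zeta$, and a sign $\sigma$ with mean $\theta\beta$;
- for each block $c\in\{1,2\}$, a scalar $\Delta_c\sim\mathcal N(0,1)$ and a vector $g_c\sim\mathcal N\big(0,\ I-\frac1{2N}\mathbf 1\mathbf 1^\top\big)$ in $\mathbb R^N$.

Set $M_1=\zeta H$ and $M_2=\sigma\zeta H$. Under assignment $s=\pm1$, unit $i$ of block $c$ has outcome

$$
\sin(g_{ci}+M_c+s\Delta_c)\in[-1,1].
$$

The negative correlation in $g_c$ makes it costly to split a block between arms. The effect $\Delta_c$ obscures $M_c$ unless the block is split. To measure splitting, let $\alpha_c$ be the mean of $z$ on block $c$, and define

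$$
u(z)=N\sum_{c=1}^2(1-\alpha_c^2),\qquad y(z)=\alpha_1\alpha_2.
$$

A block with $j$ positive signs contributes $4j(N-j)/N$ to $u$. Thus either $u(z)=0$ or $u(z)\ge2$.

**Lemma D.2 (Cost of splitting).** *Inequality (13) holds with $c_0=1/(18\mathrm e^2)$.*

*Proof.* For unit $i$ of block $c$, we have $\mu_i/2=\sin(g_{ci}+M_c)\cos\Delta_c$. Put $\varsigma=\mathbb E\sin^2H$. Since $\frac23h^2\le\sin^2h\le h^2$ on $[0,1]$, (16) gives $\frac1{12N}\le\varsigma\le\frac1{8N}$.

For distinct units of one block, $g_{ci}-g_{cj}$ has variance $2$ and $g_{ci}+g_{cj}$ has variance $2-2/N$. The product formula for sines gives $\mathbb E\mu_i\mu_j/4=-w$, where

$$
w=\frac{\mathbb E\cos^2\Delta_1}{2\mathrm e}\big\{\mathrm e^{1/N}(1-2\varsigma)-1\big\}\ge\frac1{4\mathrm e}\Big\{\Big(1+\frac1N\Big)\Big(1-\frac1{4N}\Big)-1\Big\}\ge\frac1{8\mathrm eN}.
$$

For units of different blocks, $\mathbb E\mu_i\mu_j/4=\theta w'$, where

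$$
w'=\mathrm e^{-2+1/(2N)}\beta\varsigma\ge\frac{\beta}{12\mathrm e^2N}.
$$

Diagonal terms do not depend on $z$, and $\sum_{i\ne j}z_iz_j=N^2\alpha_c^2-N$ within block $c$. Also $u(\pm v_\theta)=0$ and $y(\pm v_\theta)=-\theta$. The left side of (13) therefore equals

$$
\frac{wN\,u(z)+2w'N^2\{1+\theta y(z)\}}{n^2}.
$$

Both terms are nonnegative, $wN\ge c_0$, and $2w'N^2\ge c_0\beta n$. $\square$

**Lemma D.3 (Information from splitting).** *Put $k=2+2u(z)$. For every $\nu>0$,*

$$
\kappa(z)\le16\beta^2\,\mathbb P(H>0), \tag{17}
$$

$$
\kappa(z)\le16\beta^2\Big\{\mathbb P(H^2>\nu)+\frac{k^2\mathrm e^{2k\nu}}{n^2}\Big\}. \tag{18}
$$

*In particular, taking $\nu=1$,*

$$
\kappa(z)\le64\mathrm e^4\beta^2/n^2\qquad\text{whenever }u(z)=0. \tag{19}
$$

*Proof.* Let $z_c$ be the restriction of $z$ to block $c$. The observed outcomes are functions of $W_c=g_c+M_c\mathbf 1+\Delta_cz_c$. By data processing, it suffices to bound the divergence for $(W_1,W_2)$.

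Given $(M_1,M_2)$, these vectors are independent Gaussians with means $M_c\mathbf 1$ and covariances

$$
\Omega_c=I-\tfrac1{2N}\mathbf 1\mathbf 1^\top+z_cz_c^\top\succeq\tfrac12(I+z_cz_c^\top).
$$

The Sherman–Morrison formula gives

$$
k_c:=\mathbf 1^\top\Omega_c^{-1}\mathbf 1\le2\Big(N-\frac{N^2\alpha_c^2}{1+N}\Big)\le2+2N(1-\alpha_c^2)\le k.
$$

Let $\mathbb E_0$ denote expectation under the law with $M_1=M_2=0$. Under that law, the variables $X_c=\mathbf 1^\top\Omega_c^{-1}W_c$ are independent $\mathcal N(0,k_c)$. The likelihood ratio for given $(M_1,M_2)$ is $\prod_c\exp(M_cX_c-M_c^2k_c/2)$. Averaging over $\zeta$ and $\sigma$ at $H=h$ gives $A_h+\theta\beta B_h$, where

$$
A_h=\prod_{c=1}^2\mathrm e^{-h^2k_c/2}\cosh(hX_c),\qquad B_h=\prod_{c=1}^2\mathrm e^{-h^2k_c/2}\sinh(hX_c).
$$

We have $|B_h|\le A_h$, $A_0=1$, $\mathbb E_0A_h=1$, and

$$
\mathbb E_0B_h^2=\sinh(h^2k_1)\sinh(h^2k_2)\le\sinh^2(h^2k).
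$$

Let $\bar A$ and $\bar B$ be the averages over $H$. Then $|\bar B|\le\bar A$, and $\bar A\ge1/2$ by (16). Bounding KL by the chi-squared divergence and using $\beta\le1/2$,

$$
\kappa(z)\le\mathbb E_0\frac{4\beta^2\bar B^2}{\bar A-\beta\bar B}\le8\beta^2\,\mathbb E_0\frac{\bar B^2}{\bar A}.
$$

For $\nu\ge0$, split $\bar B=B'+B''$ according to whether $H^2>\nu$ or $H^2\le\nu$. Let $A'$ be the part of $\bar A$ with $H^2>\nu$. Since $|B'|\le A'\le\bar A$,

$$
\mathbb E_0[B'^2/\bar A]\le\mathbb E_0A'=\mathbb P(H^2>\nu).
$$

For $\nu=0$ we have $B''=0$, which proves (17). For $\nu>0$, Minkowski's inequality and $\sinh x\le x\mathrm e^x$ give

$$
(\mathbb E_0B''^2)^{1/2}\le\mathbb E\big[\sinh(kH^2)\mathbb 1\{H^2\le\nu\}\big]\le\frac{k\mathrm e^{k\nu}}{8N}\le\frac{3k\mathrm e^{k\nu}}{8n}.
$$

Thus $\mathbb E_0[B''^2/\bar A]\le k^2\mathrm e^{2k\nu}/n^2$. The inequality $\bar B^2\le2B'^2+2B''^2$ now yields (18). $\square$

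### D.3 Lower bound in Theorem 5.3

*One scale.* Let $H=1$ with probability $1/(8N)$ and $H=0$ otherwise. By (17), $\kappa(z)\le6\beta^2/n$ for every $z$. Lemma D.1 applies with $\phi=6/n$ and $\chi=0$. With $S=T/L$, it gives

$$
\mathfrak R\gtrsim L\min\{S/n,\ \sqrt{S/n}\}. \tag{20}
$$

*Many scales.* Put $J'=\lceil\frac12\log_2n\rceil$. Let

$$
\mathbb P(H^2=2^{-j})=\frac{2^j}{8NJ'},\qquad j=0,\dots,J'-1,
$$

and place the remaining mass at zero. Then $\mathbb EH^2=1/(8N)$. Since $2^{J'}-1\le2\sqrt n-1\le n\le3N$, we also have $\mathbb P(H>0)\le3/8$, so (16) holds. Every nonzero value of $H^2$ exceeds $n^{-1/2}$, and summing a geometric series gives

$$
\mathbb P(H^2>\nu)\le\frac{2}{8NJ'\nu}\le\frac2{\nu\,n\log n}.
$$

Given $z$, choose $\nu=(\log n)/(8k)$. Then $\mathbb P(H^2>\nu)\le16k/(n\log^2n)$. There are two cases.

- If $\nu\le n^{-1/2}$, then $\mathbb P(H>0)=\mathbb P(H^2>\nu)$, and we use (17).
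- If $\nu>n^{-1/2}$, then $k\le\sqrt n\log n$, and we use (18) together with
$$
\frac{k^2\mathrm e^{2k\nu}}{n^2}=\frac{k^2}{n^{7/4}}\le\frac{k\log n}{n^{5/4}}\le\frac{Ck}{n\log^2n}.
$$
The last step holds because $n^{-1/4}\log^3n$ is bounded.

In both cases $\kappa(z)\le C\beta^2k/(n\log^2n)$. If $u(z)>0$, then $k\le3u(z)$. If $u(z)=0$, we use (19) instead. Hence (14) holds with $\phi=C/n^2$ and $\chi=C/(n\log^2n)$, and Lemma D.1 gives

$$
\mathfrak R\gtrsim L\min\Big\{\frac Sn,\ \sqrt S,\ \frac{(S\log n)^{2/3}}n\Big\}. \tag{21}
$$

*Combining the bounds.* Put $X=\min\{S/n,\sqrt S\}$, $a=\sqrt{S/n}$ and $b=(S\log n)^{2/3}/n$. Since $a\le\sqrt S$, the minima in (20) and (21) are $\min\{X,a\}$ and $\min\{X,b\}$. The larger of these is at least $\frac12\min\{X,a+b\}=\frac12\Psi_n(S)$. $\square$

### D.4 Lower bounds in Theorem 5.4

*(a)* Use the one-scale law. Under $D_\pm$ we have $u=0$, so (19) applies. If $N=1$, it applies under $D_0$ too. If $N\ge2$, then $\mathbb E_{D_0}u=2(N-1)\ge n/3$, and therefore

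$$
\mathbb E_{D_0}\kappa\le6\beta^2/n\le18\beta^2n^{-2}\,\mathbb E_{D_0}u.
$$

The averaged form of (14) holds with $\phi=64\mathrm e^4/n^2$ and $\chi=18/n^2$. Lemma D.1 then applies with $\Phi(S)\asymp\min\{S/n,\sqrt S,(S/n)^{2/3}\}$.

*(b)* Use the one-scale law again. The full outcome table depends on $\theta$ only through $\sigma$, and only when $H=1$. The KL divergence between signs with means $\beta$ and $-\beta$ is at most $4\beta^2/(1-\beta^2)\le6\beta^2$. Hence $\kappa\le6\beta^2/(8N)\le3\beta^2/n$ even under full feedback. Apply Lemma D.1 with $\phi=3/n$ and $\chi=0$.

*(c)* Form $P=\lfloor n/4\rfloor$ groups of four units. Leftover units have zero outcomes and receive independent signs. Within each group, $D_+$ pairs $\{1,2\},\{3,4\}$ and $D_-$ pairs $\{1,3\},\{2,4\}$. Each pair independently receives opposite fair signs, so both covariances are at most $2I$.

Consider the orthogonal vectors

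$$
h_0=(1,1,1,1),\quad h_1=(1,1,-1,-1),\quad h_2=(1,-1,1,-1),\quad h_3=(1,-1,-1,1).
$$

Under $\Pi_\theta$, draw one of them, $h$, with probabilities $\frac14(1,\ 1+\theta\beta,\ 1-\theta\beta,\ 1)$. On group $c$, set $a=b=\zeta_ch$ for independent fair signs $\zeta_c$. Take $u\equiv0$ and

$$
y(z)=\frac1{16P}\sum_c\big\{(h_1^\top z_c)^2-(h_2^\top z_c)^2\big\}\in[-1,1].
$$

Since $\sum_i(h_i^\top z_c)^2=16$, the expected risk of $z$ is $4Pn^{-2}\{1+\theta\beta y(z)\}$. Under $D_+$, we have $h_1^\top z_c=0$ and $\mathbb E(h_2^\top z_c)^2=8$. Under $D_-$, the roles of $h_1$ and $h_2$ are exchanged. Thus $\mathbb E_{D_\theta}[\theta y]=-1/2$, and (13) holds with equality for $c_0=4P/n\ge1/2$.

The outcomes depend on $\theta$ only through $h$, so $\kappa\le3\beta^2$. Lemma D.1 with $\phi=3$ and $\chi=0$ completes the proof. $\square$

## E Proof for the pooled estimate

**Proof of Corollary 6.1.** Conditional centering makes $\mu_t^\top Z_t$ a martingale difference sequence. By (2), $\widehat\tau$ is unbiased and

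$$
\mathbb E(\widehat\tau-\tau)^2=N_T^{-2}\sum_t\mathbb E(\mu_t^\top Z_t)^2.
$$

The same identity holds under each fixed policy.

Pad every cohort to size $n$ with dummy units that have zero outcomes and receive independent signs under every proposal. This leaves $\mu_t^\top Z_t$ unchanged. The excess MSE therefore equals $4n^2\,\mathrm{Reg}/N_T^2$, where $\mathrm{Reg}$ is the regret on the padded instance. The upper bound follows from Theorem 5.3. When $n_t\equiv n$, no padding occurs, and the lower bound of Theorem 5.3 transfers through the same equality. $\square$
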